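# Macroscopic Market Making Games under Price Priority and the Square-root Law of Price Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the macroscopic market making game of Guo and Jin with its share rule replaced by strict price priority. For any number of agents, with heterogeneous penalties and bounded random order flows, open-loop equilibria exist when the division of ties is part of the equilibrium, and all have the same reservation prices. For identical agents with independent Brownian inventory shocks, the equilibrium inventories form a two-sided Atlas model. Suppose that this market starts in its stationary state, and that the number $N$ of agents and the order rate $\lambda$ grow with $\log N\ll\lambda\ll N/\log N$. Then the best ask converges to an explicit functional of the solution of a scalar *impact equation*. In this limit, a buy order executed at a fixed participation rate moves the ask by an explicit multiple of the square root of its volume, up to a bounded error. Small orders have an almost linear impact, and the impact decays as $t^{-1/2}$. For large orders, the square-root law extends to heterogeneous agents under a Poisson assumption on their initial positions.

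## 1. Introduction

This paper asks what price impact is produced by market makers who compete for orders. Guo and Jin [14] proposed to answer this question with a game, in which market orders arrive as rates, inventories are penalized quadratically, and each quote is compared with the best rival quote. They approximate competition by a smooth share function, which does not clear the market. For non-linear shares, their global results cover two identical agents, games that reduce to this case, and identical agents with deterministic data and no running penalty. They compute the impact when all inventories are equal, and it is linear in the order flow. Strategic traders are added in [15], and a linear share rule that clears the flow is studied in [6]. The competitive dealer market of [2] also has a linear impact.

Observed impact is not linear. An order of volume $V$ moves the price by an amount roughly proportional to $\sqrt V$ [22], with a linear regime for small orders [7]. This *square-root law* has been explained by the distribution of order sizes [11], by a risk premium proportional to a standard deviation [13], and by the diffusivity of prices [5]. Closest to our mechanism is the latent order book of [22, 9], which also gives a $t^{-1/2}$ decay. There, reservation prices diffuse by assumption and nobody optimizes. We know of no earlier derivation of the law from a dynamic quoting game with quadratic inventory penalties.

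*Contribution*: We solve the game with exact price priority and derive the square-root law from its equilibria. The paper is organized as follows.

- Section 2 describes all equilibria for any number of heterogeneous agents, any filtration and any horizon (Theorem 2.3).
- Section 3 treats identical agents with independent Brownian inventory shocks. An ordering property identifies the equilibrium with an Atlas model (Theorem 3.3).
- Section 4 finds the best ask in a large market started from its stationary state (Theorem 4.2). Section 5 deduces the square-root law, the behaviour of small orders and the decay (Theorem 5.2).
- Section 6 proves the law for large orders and heterogeneous agents, given a Poisson profile of initial positions (Theorem 6.2).

We now describe the main result in more detail. Identical agents have penalty $\phi$, discount rate $r$ and inventory shocks of volatility $\sigma$. Orders normally arrive at rate $\lambda$ on each side. An additional buy order of volume $V$ makes up a fraction $\eta$ of the buy flow while it lasts. In the limit $N\to\infty$ with $\log N\ll\lambda\ll N/\log N$, its impact $I$ on the best ask at completion satisfies

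$$
\mathcal Y(\eta)\,\varsigma\sqrt{V/\lambda}-\frac{\varsigma}{\sqrt{2r}}\;\le\; I\;\le\;\mathcal Y(\eta)\,\varsigma\sqrt{V/\lambda},\qquad \varsigma:=\frac{2\phi\sigma}{r}.
$$

The function $\mathcal Y$ is explicit and increases from $0$ to $1$. The reason for the exponent is that a buyer is always served by the agent with the largest inventory. To raise the ask by $x$, she must take an amount of order $x$ from a number of agents of order $x$. The density of these agents is fixed by the equilibrium itself.

Several ingredients come from earlier work. Pricing at the second-best reservation price goes back to Ho and Stoll [16], the efficiency of price competition to [10, 3], and endogenous tie-breaking to [21]. The Atlas model is due to Fernholz [12]. It appears as an optimal control in [18], and we use its stationary law [19] and its comparison theory [20]. For a constant drift, its hydrodynamic limit is studied in [8, 1]. In particular, the boundary $\kappa\sqrt t$ and equation (5.3) are found in [8], where gaps are also controlled by comparison. The description of such limits by reflection at a moving boundary is due to Jettkant [17]. We give a separate proof, because we need time-dependent flows on both sides and forward-looking prices.

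As in [14], strategies are open-loop and market makers do not trade with one another. The exponent $1/2$ refers to a fixed participation rate, and $\varsigma$ is the volatility of an agent's valuation, not of the asset. We make no claim about the smooth-share game of [14].

*Notation*: The space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfies the usual conditions, and $\mathbb E_t$ is the conditional expectation given $\mathcal F_t$. The horizon is $T\in(0,\infty]$ and the discount rate is $r\ge0$, with $r>0$ if $T=\infty$. The space $\mathbb H^2$ consists of the progressive processes with finite norm for $\langle x,y\rangle:=\mathbb E\int_0^Te^{-rt}x_ty_t\,dt$. The ordered coordinates of $x\in\mathbb R^N$ are $x^{(1)}\le\dots\le x^{(N)}$. Constants $C$ may change from line to line, and "w.h.p." means with probability tending to one.

## 2. Price Priority Game: Well-posedness

Market orders to buy and to sell arrive at rates $a$ and $b$, which are bounded, strictly positive and progressive. There are $N\ge2$ agents. Around a reference price $S$, agent $i$ quotes the ask $S+\delta^{i,a}$ and the bid $S-\delta^{i,b}$, where $\delta^{i,a},\delta^{i,b}\in\mathbb H^2$. Write $\bar\delta^{i,a}:=\min_{j\ne i}\delta^{j,a}$, and define $\bar\delta^{i,b}$ likewise. Measured from $S$, the best ask and the best bid are

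$$P^a:=\min_i\delta^{i,a},\qquad P^b:=-\min_i\delta^{i,b}.$$

An *allocation* is a family of non-negative progressive selling rates $v^i$ and buying rates $w^i$ with $\sum_iv^i=a$ and $\sum_iw^i=b$. Relations between rates and quotes are understood $dt\times d\mathbb P$-a.e.

**Assumption 2.1** (Price priority). Orders are executed by an allocation that *respects the quotes*: $v^i=0$ where $\delta^{i,a}>\bar\delta^{i,a}$, and $w^i=0$ where $\delta^{i,b}>\bar\delta^{i,b}$.

We work with the *position* $X^i$, defined as minus the inventory:

$$X^i_t=\xi^i_t+\int_0^t(v^i_s-w^i_s)\,ds.$$

The uncontrolled progressive process $\xi^i$ satisfies $\mathbb E|\xi^i_t|^2\le C(1+t)$. It contains the initial position and the trades with the agent's own clients, and it is constant in [14].

Let $\phi^i\ge0$ be bounded and progressive. Let $A^i\ge0$ be bounded and $\mathcal F_T$-measurable, with $A^i=0$ if $T=\infty$. Denote by $\Phi^i$ the measure with density $2\phi^i$ and an atom $2A^i$ at $T$. Agent $i$ maximizes her spread revenue less her penalty,

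$$J^i:=\langle\delta^{i,a},v^i\rangle+\langle\delta^{i,b},w^i\rangle-\mathcal C^i(v^i,w^i),\qquad \mathcal C^i(v^i,w^i):=\frac12\,\mathbb E\int_{[0,T]} e^{-rt}(X^i_t)^2\,\Phi^i(dt).$$

For $r=0$ this is the objective of [14].

**Definition 2.2.** An *equilibrium* consists of quotes and an allocation respecting them, such that no agent can increase $J^i$ by changing her quotes, whichever allocation respecting the new quotes is then used.

Given an allocation, the *reservation price* of agent $i$ is the càdlàg process

$$Y^i_t:=\mathbb E_t\int_{[t,T]}e^{-r(s-t)}X^i_s\,\Phi^i(ds).\tag{2.1}$$

It belongs to $\mathbb H^2$ and plays the role of the adjoint process of [14]. We call the allocation *efficient* if $v^i=0$ where $Y^i>Y^{(1)}$, and $w^i=0$ where $Y^i<Y^{(N)}$.

**Theorem 2.3.**

(i) *Efficient allocations exist, and they are the minimizers of $\sum_i\mathcal C^i$. They all have the same $Y$, and also the same $X$ if every $\phi^i$ is strictly positive.*

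(ii) *Quotes and an allocation respecting them form an equilibrium if and only if the allocation is efficient, each best quote is posted by at least two agents, and*

$$Y^{(1)}\le P^a\le Y^{(2)},\qquad Y^{(N-1)}\le P^b\le Y^{(N)}.\tag{2.2}$$

(iii) *Any efficient allocation forms an equilibrium with the quotes $\delta^{i,a}=Y^i\vee Y^{(2)}$ and $\delta^{i,b}=-(Y^i\wedge Y^{(N-1)})$.*

*Proof.* Let $(\tilde v^i,\tilde w^i)$ be other bounded rates, with position $\tilde X^i$. Expanding the square and using Fubini's theorem, we get

$$\mathcal C^i(\tilde v^i,\tilde w^i)-\mathcal C^i(v^i,w^i)=\big\langle Y^i,(\tilde v^i-v^i)-(\tilde w^i-w^i)\big\rangle+\frac12\,\mathbb E\int e^{-rt}(\tilde X^i_t-X^i_t)^2\,\Phi^i(dt).\tag{2.3}$$

(i) The allocations form a bounded closed convex subset of $(\mathbb H^2)^{2N}$, on which $\sum_i\mathcal C^i$ is convex and continuous. Hence a minimizer exists. By (2.3), an allocation is a minimizer exactly when it minimizes $\sum_i\langle Y^i,\tilde v^i-\tilde w^i\rangle$ with its own $Y$ held fixed, that is, when it is efficient. For two minimizers, the last term of (2.3) must vanish for every $i$. This gives the uniqueness statements.

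(ii) Fix the quotes of the rivals of agent $i$. For progressive rates with $0\le\tilde v\le a$ and $0\le\tilde w\le b$, put

$$\tilde J^i(\tilde v,\tilde w):=\langle\bar\delta^{i,a},\tilde v\rangle+\langle\bar\delta^{i,b},\tilde w\rangle-\mathcal C^i(\tilde v,\tilde w).$$

By price priority, whatever she quotes, her payoff is at most $\tilde J^i$ evaluated at her executed rates.

Conversely, she can approach every value $\tilde J^i(\tilde v,\tilde w)$. For $q\in\mathbb N$, let $E_q$ be the set where the fractional part of $qt$ is less than $\tilde v_t/a_t$. If she quotes $\bar\delta^{i,a}-1/q$ on $E_q$ and $\bar\delta^{i,a}+1$ elsewhere, she sells at rate $a\mathbf 1_{E_q}$. For every $\omega$, this rate converges to $\tilde v$ weakly in $L^2_{\rm loc}(dt)$. She does the same on the bid side, and the payoffs converge by dominated convergence.

We therefore have an equilibrium if and only if

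$$J^i=\tilde J^i(v^i,w^i)=\sup\tilde J^i\quad\text{for all }i.$$

The first equality says that an agent who trades is matched by a rival quote. Since $a,b>0$, it holds for all $i$ exactly when each best quote is posted at least twice. In that case $\bar\delta^{i,a}=P^a$ and $\bar\delta^{i,b}=-P^b$ for all $i$. By (2.3), the second equality then means that

$$v^i=a\ \text{ on }\{Y^i<P^a\},\qquad v^i=0\ \text{ on }\{Y^i>P^a\},$$

together with the mirror conditions for $w^i$. As $\sum_iv^i=a>0$, the displayed conditions hold for all $i$ exactly when $Y^{(1)}\le P^a\le Y^{(2)}$ and only agents with $Y^i=Y^{(1)}$ sell. The bid side is symmetric.

(iii) These quotes satisfy the conditions of (ii). ∎

After changing quotes on a null set, we assume from now on that (2.2) holds at every time.

**Remark 2.4.** (1) The deviations used for necessity never tie with the best rival quote. Hence every Nash equilibrium under a prescribed tie-breaking rule also satisfies the conditions in (ii).

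(2) Since agents do not trade with one another, dispersed positions can give $P^a<P^b$. This can happen in [14] too, and it does happen in the large markets below. A handling cost $\chi$ per unit traded raises every ask and lowers every bid by $\chi$. It changes neither the allocation nor the price impact, so we omit it.

The next result shows that a trader cannot gain, on average, from the price changes that she causes.

**Corollary 2.5.** *Let $m^a,m^b\ge0$ be bounded and progressive. Let $Y$ correspond to the flows $(a,b)$, and let $\tilde P^a,\tilde P^b$ be equilibrium prices for $(a+m^a,b+m^b)$. Then*

$$\langle\tilde P^a,m^a\rangle-\langle\tilde P^b,m^b\rangle\ge\langle Y^{(1)},m^a\rangle-\langle Y^{(N)},m^b\rangle.$$

*Proof.* Mark the second equilibrium with tildes. Add (2.3) to the same identity with the two equilibria exchanged, sum over $i$, and use efficiency. This gives

$$0\le\sum_i\big\langle\tilde Y^i-Y^i,(\tilde v^i-v^i)-(\tilde w^i-w^i)\big\rangle\le\langle\tilde Y^{(1)}-Y^{(1)},m^a\rangle-\langle\tilde Y^{(N)}-Y^{(N)},m^b\rangle.$$

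Now apply (2.2). ∎

## 3. Homogeneous Game: Ordering Property and Atlas Model

**Assumption 3.1.** All agents have the same penalty measure $\Phi$, with $\phi>0$. Moreover, $\xi^i=X^i_0+\sigma W^i$, where $\sigma>0$ and $W$ is an $N$-dimensional Brownian motion. The data $a,b,\phi,A$ are adapted to a filtration $\mathbb G$. The objects $X_0$, $W$ and $\mathcal G_\infty$ are independent, and $\mathbb F$ is generated by $X_0$, $W$ and $\mathbb G$.

The candidate equilibrium sends buy orders to the lowest position and sell orders to the highest. We first construct it path by path.

**Lemma 3.2.** *For a continuous path $\xi$ in $\mathbb R^N$ and bounded measurable $a,b\ge0$, there is a unique path $x=\xi+\int_0^\cdot(v-w)\,ds$ such that $(v,w)$ is an allocation, $v$ is carried by the smallest coordinates of $x$, and $w$ by the largest. The path $x$ is a measurable, non-anticipative function of $(\xi,a,b)$.*

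*Proof.* For $\gamma>0$, take $v^i$ proportional to $e^{-\gamma x^i}$ and $w^i$ proportional to $e^{\gamma x^i}$. The resulting equation is Lipschitz. Since the entropy of a probability vector is at most $\log N$,

$$x\cdot v\le a\big(x^{(1)}+\gamma^{-1}\log N\big),\qquad x\cdot w\ge b\big(x^{(N)}-\gamma^{-1}\log N\big).\tag{3.1}$$

The exact problem is (3.1) with $\gamma=\infty$. Two solutions $x,\tilde x$ with parameters $\gamma,\tilde\gamma\in(0,\infty]$ satisfy

$$\tfrac12\tfrac{d}{dt}|x-\tilde x|^2\le(a+b)(\gamma^{-1}+\tilde\gamma^{-1})\log N.$$

This proves uniqueness, and also locally uniform convergence as $\gamma\to\infty$. Any weak limit of the allocations satisfies (3.1) with $\gamma=\infty$. ∎

The shocks make the agents change rank, so the initial order is not preserved as it is in [14]. However, reservation prices always follow the current order.

**Theorem 3.3** (Ordering property). *Under Assumption 3.1, in every equilibrium and for every $t$, we have $Y^i_t\le Y^j_t$ a.s. on $\{X^i_t\le X^j_t\}$. Moreover,*

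$$dX^i_t=\sigma\,dW^i_t+\Big(a_t\mathbf 1_{\{X^i_t=X^{(1)}_t\}}-b_t\mathbf 1_{\{X^i_t=X^{(N)}_t\}}\Big)dt.\tag{3.2}$$

*Proof.* Let $X$ be given by Lemma 3.2. By the occupation formula, ties occupy a null set of times, so (3.2) holds. Define $Y$ by (2.1).

Fix $t,i,j$, and let $\zeta$ be the first time in $[t,\infty)$ at which $X^i=X^j$. Exchange the increments of $W^i$ and $W^j$ after $\zeta$. By Lévy's characterization, this does not change the law of $W$ given $\mathcal F_t\vee\mathcal G_\infty$. By uniqueness in Lemma 3.2, it exchanges $X^i$ and $X^j$ after $\zeta$ and leaves $\zeta$ unchanged. Hence $(X^j_s-X^i_s)\mathbf 1_{\{\zeta\le s\}}$ has conditional mean zero, and

$$Y^j_t-Y^i_t=\mathbb E_t\int_{[t,T]}e^{-r(s-t)}(X^j_s-X^i_s)\mathbf 1_{\{s<\zeta\}}\,\Phi(ds).$$

This is non-negative on $\{X^i_t\le X^j_t\}$. The allocation in (3.2) is therefore efficient, and Theorem 2.3 completes the proof. ∎

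Equation (3.2) is a two-sided Atlas model. Applied to $X/\sigma$, Theorem 8 of [19] gives the long-run state of a balanced market.

**Theorem 3.4** ([19]). *If $a=b=\lambda$ is constant, the gaps $X^{(j+1)}-X^{(j)}$ in (3.2) have a unique stationary law, to which they converge in total variation from any initial state. Under this law they are independent and exponential with rate $2\lambda/\sigma^2$.*

## 4. Large Game: The Impact Equation

**Assumption 4.1.** For each $N$, Assumption 3.1 holds with $T=\infty$ and fixed constants $r,\phi,\sigma>0$. In addition:

1. The flows are $a=\lambda\alpha$ and $b=\lambda\beta$. The $\mathbb G$-progressive processes $\alpha,\beta$ do not depend on $N$ and take values in $[\theta,1/\theta]$ for some $\theta\in(0,1]$.
2. The rate $\lambda=\lambda_N$ satisfies $\lambda/\log N\to\infty$ and $\lambda\log N/N\to0$.
3. We have $0=X^1_0<\dots<X^N_0$, and the gaps have the stationary law of Theorem 3.4.

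The choice $X^1_0=0$ is a normalization. A common shift of the initial positions shifts all prices equally and leaves the allocation unchanged.

Let $B$ be a standard Brownian motion, and let $\mathsf E$ denote expectation over $B$ alone. For a continuous function $f$, put

$$M_t(f):=\max_{s\le t}(f_s-B_s),\qquad R_{t,s}(f):=\max_{t\le u\le s}(f_u+B_s-B_u).$$

Thus $R_{t,\cdot}(f)$ is a Brownian motion started at $f_t$ and reflected above $f$. A solution of the *impact equation* is a continuous function $\ell$ with $\ell_0=0$ and

$$\mathsf E\big[M_t(\ell)^2\big]=\int_0^t\alpha_s\,ds\quad\text{for all }t\ge0.\tag{4.1}$$

It equates a squared displacement with a traded volume. For $\alpha\equiv1$ it is solved by $\ell\equiv0$. Finally, recall that $\varsigma=2\phi\sigma/r$, and set

$$p_t(f):=\int_t^\infty re^{-r(s-t)}\,\mathsf E[R_{t,s}(f)]\,ds.$$

**Theorem 4.2.** *For every measurable path $\alpha$ with values in $[\theta,1/\theta]$, equation (4.1) has a unique solution $\ell$. Under Assumption 4.1, for any choice of equilibria, $X^{(1)}/\sigma\to\ell$ locally uniformly in probability, and for every $t$*

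$$P^a_t\longrightarrow\varsigma\,\mathbb E_t[p_t(\ell)]\quad\text{in }L^1.$$

We need three preliminary results. The first is a form of Skorokhod's lemma.

**Lemma 4.3.** *Let $x=x_0+B+K-H$, with $K,H$ continuous, non-decreasing and null at zero. Suppose that $x\ge f$, and that $K$ increases only when $x\le f+\varepsilon$, where $\varepsilon\ge0$. Then for $t\le s$,*

$$x_s\le\max\{x_t+B_s-B_t,\;R_{t,s}(f)+\varepsilon\}.$$

*If $H$ is constant on $[t,s]$, then $x_s\ge R_{t,s}(f)$. If $H_s=0$, then*

$$(M_s(f)-x_0)^+\le K_s\le(M_s(f)+\varepsilon-x_0)^+.$$

*Proof.* Let $u$ be the last time in $[t,s]$ with $x_u\le f_u+\varepsilon$, or $u=t$ if there is none. Then $x_s\le x_u+B_s-B_u$. If $H$ is constant on $[t,s]$, then $x_s\ge x_u+B_s-B_u$ for every $u\in[t,s]$. The last claim is the case $t=0$. ∎

For a solution $\ell$ of (4.1) and $z\ge0$, put

$$K^z_t:=(M_t(\ell)-z)^+,\qquad x^z_t:=z+B_t+K^z_t.$$

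Then $x^z\ge\ell$, and $K^z$ increases only when $x^z=\ell$. Equation (4.1) becomes

$$2\int_0^\infty\mathsf E[K^z_t]\,dz=\int_0^t\alpha_s\,ds.\tag{4.2}$$

**Lemma 4.4** (Comparison). *Let $\ell,\tilde\ell$ solve (4.1) for $\alpha,\tilde\alpha$. If $\tilde\alpha\le\alpha$ on $[0,t]$, then $\tilde\ell_t\le\ell_t$.*

*Proof.* We have $\tilde K^z-K^z=\tilde x^z-x^z$. This is at most $\tilde\ell-\ell$ when $\tilde K^z$ increases, and at least $\tilde\ell-\ell$ when $K^z$ increases. Hence

$$\tfrac12\big((\tilde K^z_t-K^z_t)^+\big)^2\le\int_0^t(\tilde\ell_s-\ell_s)^+\,(d\tilde K^z_s-dK^z_s).$$

Take expectations and integrate against $2\,dz$. By (4.2), the right side becomes $\int_0^t(\tilde\ell_s-\ell_s)^+(\tilde\alpha_s-\alpha_s)\,ds\le0$. It follows that $M_t(\tilde\ell)\le M_t(\ell)$ a.s.

For each $\varepsilon>0$, the event $\{\sup_{s\le t}|B_s-\ell_s|\le\varepsilon\}$ has positive probability. On it, $\tilde\ell_t-\ell_t-\varepsilon\le M_t(\tilde\ell)\le M_t(\ell)\le\varepsilon$. ∎

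**Proposition 4.5.** *Let Assumption 4.1 hold with deterministic $\alpha,\beta$. Put $n:=\lambda/\sigma$, $Z:=X/\sigma$ and $\ell^N:=Z^{(1)}$.*

(a) *For all large $N$, uniformly in $t,\alpha,\beta$,*
$$\Big\|\sup_{s\le t}|\ell^N_s|\Big\|_{L^2}\le C(1+t),\qquad\big\|Z^{(2)}_t-\ell^N_t\big\|_{L^2}\le C/n.$$

(b) *For each $t$, w.h.p. $Z^{(N)}\ge N/(8n)$ throughout $[0,t]$.*

(c) *The sequence $\ell^N$ is tight in $C[0,\infty)$, and every limit point a.s. solves (4.1).*

(d) *If $\alpha\ge1$, the solution of (4.1) is non-increasing on every interval on which $\alpha=1$.*

*Proof.* See the appendix. ∎

*Proof of Theorem 4.2.* First let $\alpha,\beta$ be deterministic. Part (c) and Lemma 4.4 give existence, uniqueness and $\ell^N\to\ell$. Part (a) then gives $\sup_{s\le t}|\ell_s|\le C(1+t)$.

Fix $t$, and let $i$ be the agent with the lowest, or the second lowest, position at time $t$. Use the increments of $W^i$ after $t$ as those of $B$. Lemma 4.3 gives, for $s\ge t$,

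$$\ell^N_s\le Z^i_s\le R_{t,s}(\ell^N)+Z^{(2)}_t-\ell^N_t.$$

By this bound, (a) and (b), w.h.p. the agent does not buy during $[t,s]$. In that case $Z^i_s\ge R_{t,s}(\ell^N)$. Hence $Z^i_s-R_{t,s}(\ell)$ tends to zero in probability, and its $L^2$ norm is at most $C(1+s)$. Therefore

$$\mathbb E\int_t^\infty re^{-r(s-t)}\big|Z^i_s-R_{t,s}(\ell)\big|\,ds\to0.$$

For random flows, the same conclusions follow by conditioning on $\mathcal G_\infty$ and dominated convergence.

Now $Y^i_t=\varsigma\,\mathbb E_t\int_t^\infty re^{-r(s-t)}Z^i_s\,ds$, and the increments of $B$ after $t$ are independent of $\mathcal F_t\vee\mathcal G_\infty$. So $Y^i_t\to\varsigma\,\mathbb E_t[p_t(\ell)]$ in $L^1$. By Theorem 3.3, the two choices of $i$ give $Y^{(1)}_t$ and $Y^{(2)}_t$, which enclose $P^a_t$. ∎

## 5. Large Game: The Square-root Law

Under Assumption 4.1, let $\beta=1$ and $\alpha=1+m$. Here $m\ge0$ is a bounded deterministic schedule that vanishes after a time $\tau$, and the agents know it from time $0$. The additional buy order has volume $V$, where

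$$\nu:=V/\lambda=\int_0^\tau m_s\,ds>0.$$

Its *impact* $I_t$ is the limit of the best ask with the order, less the limit without it.

Put $k:=\sqrt{2r}$. Since $\mathsf E[R_{t,s}(0)]=\sqrt{2(s-t)/\pi}$, we have $p_t(0)=1/k$. Theorem 4.2 thus gives $I_t=\varsigma\,(p_t(\ell)-1/k)$.

**Lemma 5.1.** *For any bounded measurable $\alpha\ge1$, the solution of (4.1) satisfies $\ell_t\ge0$, $\ell_t^2\le\int_0^t(\alpha_s-1)\,ds$, and*

$$\int_0^\infty\alpha_s\,e^{-q\ell_s-q^2s/2}\,ds=\frac2{q^2}\quad\text{for all }q>0.\tag{5.1}$$

*Moreover, with $g(x):=x-(1-e^{-kx})/k$ and $L_s:=R_{t,s}(\ell)-\ell_t-(B_s-B_t)$,*

$$p_t(\ell)-\frac1k=g(\ell_t)+\mathsf E\int_t^\infty e^{-r(s-t)}g'(\ell_s)\,dL_s.\tag{5.2}$$

*Proof.* Lemma 4.4 gives $\ell\ge0$. Let $y^z$ be $z+B$ reflected at zero, so that $x^z_t\ge y^z_t\vee\ell_t$. Reflected Brownian motion preserves Lebesgue measure on $[0,\infty)$. Hence (4.2) gives

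$$\int_0^t(\alpha_s-1)\,ds=2\int_0^\infty\mathsf E[x^z_t-y^z_t]\,dz\ge2\int_0^\infty\mathsf E[(\ell_t-y^z_t)^+]\,dz=\ell_t^2.$$

Next, Itô's formula gives

$$\mathsf E\big[e^{-qx^z_t-q^2t/2}\big]=e^{-qz}-q\,\mathsf E\int_0^te^{-q\ell_s-q^2s/2}\,dK^z_s.$$

Integrate against $2\,dz$ and use (4.2). Since $x^z_t\ge(z-M_t(\ell))^+$, the left side becomes at most $2e^{-q^2t/2}(\mathsf E[M_t(\ell)]+1/q)$. This tends to zero as $t\to\infty$, which proves (5.1).

Finally, $L$ is non-decreasing and increases only when $R_{t,s}(\ell)=\ell_s$. Since $rg(x)-\frac12g''(x)=r(x-1/k)$, Itô's formula for $e^{-r(s-t)}g(R_{t,s}(\ell))$ gives (5.2). ∎

Formula (5.2) is a non-linear counterpart of the decomposition in [14]. The first term is the *ex post* impact, which depends only on past orders. The second is the *ex ante* impact, which reflects the agent's future sales.

For $\kappa>0$, define

$$\eta(\kappa):=\kappa\int_0^\infty e^{-\kappa u-u^2/2}\,du=\int_0^\infty e^{-x-x^2/(2\kappa^2)}\,dx.\tag{5.3}$$

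This function increases continuously from $0$ to $1$. Let $\kappa(\eta)$ be its inverse, and put

$$\mathcal Y(\eta):=\kappa(\eta)\sqrt{(1-\eta)/\eta}.$$

**Theorem 5.2.** *In the setting of this section, the following hold.*

(i) *(Square-root law.) If $m$ is constant on $[0,\tau]$, with participation rate $\eta=m/(1+m)$, then*

$$\mathcal Y(\eta)\,\varsigma\sqrt{V/\lambda}-\frac{\varsigma}{\sqrt{2r}}\;\le\; I_\tau\;\le\;\sup_tI_t\;\le\;\mathcal Y(\eta)\,\varsigma\sqrt{V/\lambda}.$$

*The function $\mathcal Y$ increases from $0$ to $1$ on $(0,1)$.*

(ii) *(Arbitrary schedules.) For every schedule,*

$$\varsigma\Big(\sqrt{V/\lambda}-\sqrt{2\tau/\pi}-1/\sqrt{2r}\Big)\le\sup_tI_t\le\varsigma\sqrt{V/\lambda}.$$

(iii) *(Decay.) For every schedule, $I_t\sim\varsigma\nu/\sqrt{2\pi t}$ as $t\to\infty$.*

(iv) *(Small orders.) In case (i), if $\eta$ is fixed and $\nu\to0$, then*

$$I_\tau\sim\frac{\varsigma\sqrt{2r}}{2\pi}\,\nu\log\frac1\nu.$$

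*Proof.* The difference $R_{t,s}(\ell)-R_{t,s}(0)$ lies between the minimum and the maximum of $\ell$ on $[t,s]$. Together with (5.2) and $g'(\ell)\ge0$, this gives

$$\ell_t-1/k\le I_t/\varsigma\le\sup_{s\ge t}\ell_s.\tag{5.4}$$

By Proposition 4.5(d), $\ell$ is non-increasing after $\tau$.

(i) By Brownian scaling, $t\mapsto\kappa\sqrt t$ solves (4.1) with the constant rate

$$h(\kappa):=\mathsf E\Big[\big(\max_{s\le1}(\kappa\sqrt s-B_s)\big)^2\Big]\ge1.$$

Formula (5.1) with $q=1$ and $s=u^2$ gives

$$\frac1{h(\kappa)}=\int_0^\infty ue^{-\kappa u-u^2/2}\,du=1-\eta(\kappa).\tag{5.5}$$

Thus $h(\kappa(\eta))=1+m$, and Lemma 4.4 shows that $\ell_t=\kappa(\eta)\sqrt t$ on $[0,\tau]$. Hence $\sup\ell=\ell_\tau=\mathcal Y(\eta)\sqrt\nu$, and (5.4) gives the bounds.

By (5.3) and (5.5), $\mathcal Y^2$ is the mean of the density proportional to $e^{-x-x^2/(2\kappa^2)}$ on $(0,\infty)$. These densities increase with $\kappa$ in the likelihood ratio order. Their limits are the point mass at zero and the standard exponential law, which proves the last claim.

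(ii) The upper bound follows from (5.4) and Lemma 5.1. With $\ell^*:=\max_{t\le\tau}\ell_t$, equation (4.1) gives

$$\nu+\tau\le\mathsf E\big[(\ell^*+M_\tau(0))^2\big]=(\ell^*)^2+2\ell^*\sqrt{2\tau/\pi}+\tau.$$

So $\ell^*\ge\sqrt\nu-\sqrt{2\tau/\pi}$, and (5.4) gives the lower bound.

(iii) By (5.1),

$$\int_0^\infty(1-e^{-q\ell_s})e^{-q^2s/2}\,ds=\int_0^\tau m_se^{-q\ell_s-q^2s/2}\,ds\to\nu\quad\text{as }q\to0.$$

Since $\ell$ is bounded and non-negative, this means that $\int_0^\infty e^{-us}\ell_s\,ds\sim\nu/\sqrt{2u}$ as $u\to0$. For a non-negative, ultimately monotone function, a Laplace transform asymptotic to $cu^{-1/2}$ at zero implies that the function is asymptotic to $c/\sqrt{\pi t}$ at infinity [4, Theorems 1.7.1 and 1.7.2]. Hence $\ell_t\sim\nu/\sqrt{2\pi t}$. For $t\ge\tau$, the first sentence of the proof gives

$$\int_0^\infty re^{-ru}\ell_{t+u}\,du\le I_t/\varsigma\le\ell_t,$$

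and dominated convergence yields $I_t\sim\varsigma\ell_t$.

(iv) Use (5.2) with $t=\tau$. Since $\ell_\tau^2=O(\tau)$, we have $g(\ell_\tau)=O(\tau)$. The function $u\mapsto e^{-ru}g'(\ell_{\tau+u})$ decreases to zero from a value at most $k\ell_\tau$. Also $|\mathsf E[L_{\tau+u}]-\sqrt{2u/\pi}|\le\ell_\tau$. Integration by parts therefore gives

$$\frac{I_\tau}{\varsigma}=\int_0^\infty e^{-ru}\,g'(\ell_{\tau+u})\,\frac{du}{\sqrt{2\pi u}}+O(\tau).$$

Here $g'(\ell)=k\ell\,(1+O(\sqrt\tau))$ uniformly in time. By scaling, $\ell_t=\sqrt\tau\,\hat\ell_{t/\tau}$, where $\hat\ell$ is the solution for duration $1$. The proof of (iii) gives $\hat\ell_x\sim m/\sqrt{2\pi x}$. So the integral is asymptotic to

$$k\tau\int_0^\infty e^{-r\tau x}\,\hat\ell_{1+x}\,\frac{dx}{\sqrt{2\pi x}}\sim\frac{km\tau}{2\pi}\log\frac1\tau.$$

It remains to recall that $\nu=m\tau$. ∎

**Remark 5.3.** (1) At a fixed participation rate, the error in (i) is negligible when $V\gg\lambda/r$. The latter is the normal volume over the agents' planning horizon $1/r$. Two sample values are $\mathcal Y(0.1)\approx0.26$ and $\mathcal Y(0.5)\approx0.61$.

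(2) Summing (2.1) over $i$ shows that the average reservation price is linear in the order flow, like the price computed in [14]. The order moves this average by at most $2\phi V/(rN)$, which tends to zero here. The concave impact arises because the best quote is set by the extreme positions.

## 6. Heterogeneous Risk Coefficients

For heterogeneous agents, Theorem 3.3 is not available. We now keep the market parameters fixed and let the order become large. The profile of initial positions is an assumption in this section, but the order flow may be random and need not be known in advance.

**Assumption 6.1.** Let $T=\infty$, and fix $r,\rho>0$ and $m\ge0$. For each $\tau$ there is a game with $N=N_\tau$ agents, where $N/\tau\to\infty$ as $\tau\to\infty$.

1. Agent $i$ has a constant penalty $\phi^i$, and $\xi^i=X^i_0+\sigma^iW^i$ for an $N$-dimensional $\mathbb F$-Brownian motion $W$. The pairs $(\phi^i,\sigma^i)$ are $\mathcal F_0$-measurable and i.i.d., with a fixed law of compact support in $(0,\infty)^2$. Put $c_i:=r/(2\phi^i)$ and $\varsigma_i:=\sigma^i/c_i$.
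2. The numbers $0=X^1_0/c_1<X^2_0/c_2<\cdots$ have independent exponential spacings of rate $\rho$, independent of these pairs.
3. The flows $a,b$ are bounded uniformly in $\tau$. With $\lambda:=\frac\rho2\,\mathbb E[c_1\varsigma_1^2]$, for each $t\in[0,1]$,
$$\frac1\tau\int_0^{\tau t}a_s\,ds\to\lambda(1+m)t\quad\text{in probability}.$$

For identical agents, condition 2 is the stationary law of Theorem 3.4 at rate $\lambda$. The additional order has volume $V:=\lambda m\tau$.

**Theorem 6.2.** *Under Assumption 6.1, let $\kappa_*\ge0$ be the unique solution of*

$$\frac\rho2\,\mathbb E\big[c_1\varsigma_1^2\,h(\kappa_*/\varsigma_1)\big]=\lambda(1+m).$$

*Then, for any choice of equilibria, $\tau^{-1/2}\sup_{t\le\tau}(P^a_t-P^a_0)\to\kappa_*$ in probability. If $m=0$, then $\kappa_*=0$. If $m>0$, then*

$$\frac{\sup_{t\le\tau}(P^a_t-P^a_0)}{\sqrt{V/\lambda}}\to\frac{\kappa_*}{\sqrt m}>0\quad\text{in probability}.$$

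*Proof.* By (5.5), $h$ increases continuously from $h(0)=1$ to infinity. So $\kappa_*$ is well defined, and it vanishes exactly when $m=0$. Below, limits of sums over the agents follow from Lemma 7.1.

*Step 1: approximate reflection.* Put $n:=\sqrt\tau$. For $t\le1$, write

$$Z^i_t:=\frac{X^i_{\tau t}}{c_in}=z_i+B^i_t+K^i_t-H^i_t,\qquad f:=Z^{(1)}.$$

Here the $z_i$ have spacings of rate $\rho n$, the process $B^i$ is a Brownian motion of volatility $\varsigma_i$, and $K^i,H^i$ are the rescaled sales and purchases. Put $U_i:=\sup_{t\le1}|B^i_t|$.

Since the flows are bounded, (2.1) gives $|Y^i-X^i/c_i|\le C$. Let $\varepsilon:=2C/n$. By Theorem 2.3, $K^i$ increases only when $Z^i\le f+\varepsilon$, and $H^i$ only when $Z^i\ge Z^{(N)}-\varepsilon$. Moreover,

$$f_t-\varepsilon\le P^a_{\tau t}/n\le Z^{(2)}_t+\varepsilon.\tag{6.1}$$

W.h.p. all $U_i\le\log N$, so each $Z^i$ stays within $Cn+\log N$ of $z_i$. This distance is negligible compared with $z_N\sim N/(\rho n)$. Hence w.h.p. the agents with $z_i\le z_N/2$ never buy, and the others never sell. We work on this event. Lemma 4.3 gives, with $f^*:=\sup_{t\le1}f_t\ge0$,

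$$(f^*-U_i-z_i)^+\le K^i_1\le(f^*+\varepsilon+U_i-z_i)^+.\tag{6.2}$$

For $z_i>z_N/2$, all three terms vanish.

*Step 2: comparison with the limit.* Put $\ell_t:=\kappa_*\sqrt t$, and let $\bar Z^i=z_i+B^i+\bar K^i$ be $z_i+B^i$ reflected above $\ell$. W.h.p. $\bar K^i=0$ for all $i$ with $z_i>z_N/2$, so these agents can be ignored. By condition 3 and the choice of $\kappa_*$, both

$$\Pi_t:=\frac1n\sum_ic_iK^i_t\qquad\text{and}\qquad\bar\Pi_t:=\frac1n\sum_ic_i\bar K^i_t$$

converge to $\lambda(1+m)t$.

Divide $[0,1]$ into $J$ equal intervals, with right endpoints $t_j$. Let $\Delta_j$ denote the increment over the $j$th interval, and let $f^*_j,\ell^*_j$ be the maxima of $f,\ell$ there. Let $\omega_i$ be the modulus of continuity of $B^i$ at mesh $1/J$. As in Lemma 4.3,

$$Z^i_{t_j}\ge f^*_j-\omega_i\ \text{ always},\qquad Z^i_{t_j}\le f^*_j+\varepsilon+\omega_i\ \text{ if }\Delta_jK^i>0.$$

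The same holds for $\bar Z^i,\bar K^i,\ell^*_j$. Put $D^i:=K^i-\bar K^i=Z^i-\bar Z^i$. From $\Delta_j(D^i)^2\le2D^i_{t_j}\Delta_jD^i$ we obtain

$$\frac1{2n}\sum_ic_i(D^i_1)^2\le\sum_{j=1}^J(f^*_j-\ell^*_j)(\Delta_j\Pi-\Delta_j\bar\Pi)+\frac1n\sum_ic_i(2\omega_i+\varepsilon)(K^i_1+\bar K^i_1).\tag{6.3}$$

We claim that each $f^*_j$ is bounded in probability. If $f^*>L$, then (6.2) gives $\Pi_1\ge\frac1n\sum_ic_i(L-U_i-z_i)^+$. For large $L$, the limit of this sum exceeds $\lambda(1+m)$, so $f^*\le L$ w.h.p. If $f^*_j<-L'$, then looking at each agent's last sale in the interval gives $\Delta_j\Pi\le\frac1n\sum_ic_i(1-L'+U_i-z_i)^+$. For large $L'$, the limit of this sum is less than $\lambda/J$, so $f^*_j\ge-L'$ w.h.p.

The first sum on the right of (6.3) therefore tends to zero for fixed $J$. Take $L\ge\kappa_*$, independently of $J$. By (6.2), the second term is asymptotically at most $2\rho\,\mathbb E[c_1\omega_1(L+1+U_1)^2]$, which tends to zero as $J\to\infty$. Hence $\frac1n\sum_ic_i(D^i_1)^2\to0$ in probability.

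*Step 3: the price.* Fix $\gamma>0$. The number of agents with $z_i\le\gamma$ and $U_i\le\gamma$ is asymptotic to a positive multiple of $n$. By Step 2, w.h.p. one of them has $|D^i_1|\le\gamma$. Then (6.2) and its analogue for $\bar K^i$ give $|f^*-\kappa_*|\le4\gamma+\varepsilon$.

Each of these agents also satisfies $Z^i\le f^*+3\gamma+\varepsilon$ on $[0,1]$, so the same bound holds for $Z^{(2)}$. Since $\gamma$ is arbitrary, (6.1) gives $\sup_{t\le\tau}P^a_t/n\to\kappa_*$. It also gives $P^a_0/n\to0$. ∎

## 7. Appendix: Particle Estimates

We begin with a law of large numbers.

**Lemma 7.1.** *Let $0=z_1<z_2<\cdots$ have independent exponential spacings of rate $\rho n$. Let the marks $\mathfrak m_i$ be i.i.d. with a fixed law, and independent of the $z_i$. Suppose that $G\ge0$ is finite and measurable, with $\mathbb E\int_0^\infty(G+G^2)(z,\mathfrak m_1)\,dz<\infty$. If $n\to\infty$ and $N/n\to\infty$, then*

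$$\frac1n\sum_{i\le N}G(z_i,\mathfrak m_i)\to\rho\,\mathbb E\int_0^\infty G(z,\mathfrak m_1)\,dz\quad\text{in probability}.$$

*Proof.* The points with $i\ge2$ form a marked Poisson process. By Campbell's formula, the normalized sum over all of them has the stated mean and variance $O(1/n)$. The term $i=1$ is negligible. For each $L$ we have $z_N>L$ w.h.p., and the mean contribution of the points above $L$ tends to zero as $L\to\infty$. ∎

We also use the following deterministic comparison theorem.

**Theorem 7.2** ([20, Lemmas 2.2 and 2.4, Theorem 3.1]). *For a continuous path $y$ in $\mathbb R^N$ with $y^1_0\le\dots\le y^N_0$, there is a unique path $x^1\le\dots\le x^N$ of the form*

$$x^j=y^j+\tfrac12L^{j-1}-\tfrac12L^j.$$

*Here $L^0=L^N=0$, and each other $L^j$ is continuous, non-decreasing, null at zero, and increases only when $x^j=x^{j+1}$.*

*Suppose that, for every $j$, the initial value and the increments of $y^{j+1}-y^j$ are at most those of $\bar y^{j+1}-\bar y^j$. Then the gaps of $x$ are at most those of $\bar x$, and the increments of $L^j$ are at least those of $\bar L^j$.*

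*Proof of Proposition 4.5.* Write $Z^i=z_i+W^i+K^i-H^i$. The $z_i$ have spacings of rate $2n$, and

$$\sum_iK^i_s=n\int_0^s\alpha_u\,du,\qquad\sum_iH^i_s=n\int_0^s\beta_u\,du.$$

Fix $t$. Let $\omega_i$ be the oscillation of $W^i$ on $[0,t]$, and $\omega_i(\delta)$ its modulus of continuity there.

*Step 1: gaps.* By [19, Lemma 4] and Girsanov's theorem, the ranked process $(Z^{(j)})_j$ is the path of Theorem 7.2 for

$$y^j_s=z_j+\tilde W^j_s+n\mathbf 1_{\{j=1\}}\int_0^s\alpha_u\,du-n\mathbf 1_{\{j=N\}}\int_0^s\beta_u\,du,$$

where $\tilde W$ is an $N$-dimensional Brownian motion. Define $\bar y$ by replacing $\alpha,\beta$ with $\theta$, and $z_j$ with $z_j/\theta$. Then $\bar x$ has the law of a ranked Atlas model whose gaps are stationary, independent and exponential with rate $2n\theta$. By Theorem 7.2, they dominate the gaps of $Z$. This proves the second bound in (a).

For $\varepsilon\in(0,1]$, put $j:=\lceil\varepsilon n\rceil$ and $\Gamma:=\bar x^j-\bar x^1$. Let $\mathcal S(x)$ be the mean of the $j$ smallest coordinates of $x$. Then

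$$0\le\mathcal S(Z_s)-\ell^N_s\le Z^{(j)}_s-\ell^N_s\le\Gamma_s.\tag{7.1}$$

Since $\mathbb E[e^{n\theta\Gamma_s}]=2^{j-1}\le e^{\varepsilon n}$, we have $\mathbb P(\Gamma_s>\varepsilon/\theta+u)\le e^{-n\theta u}$. Take a grid of mesh $N^{-2}$ in an interval of length one. The largest excess of $\Gamma$ over $\varepsilon/\theta$ on the grid has $L^2$ norm $O(n^{-1}\log N)$.

Between grid points, each particle of the unranked model moves by at most $nN^{-2}$ plus a Brownian oscillation. By a fourth moment bound, the largest of these $N^3$ oscillations has $L^2$ norm $O(N^{-1/4})$. Hence, uniformly in $u\ge0$,

$$\Big\|\big(\sup_{s\in[u,u+1]}\Gamma_s-\varepsilon/\theta\big)^+\Big\|_{L^2}\to0.\tag{7.2}$$

*Step 2: moments.* Take $\varepsilon=1$, so that $j\ge n$. For $s\le t$, total sales and total purchases are each at most $nt/\theta$. Thus $|\mathcal S(Z_s)-\mathcal S(z+W_s)|\le t/\theta$. Moreover,

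$$-\frac1n\sum_i(\omega_i-z_i)^+\le\mathcal S(z+W_s)\le\frac1j\sum_{i\le j}(z_i+\omega_i).$$

Both bounds have $L^2$ norm at most $C(1+t)$, the left one by Campbell's formula. With (7.1) and (7.2), this completes (a).

*Step 3: separation of the two sides.* Put $D:=N/(8n)$, so that $D/\log N\to\infty$. The mean of the $z_i$ is asymptotic to $2D$ in probability. On $[0,t]$, the mean of the $Z^i$ differs from it by the mean of the $W^i$ and a drift of size $O(n/N)$. This proves (b).

W.h.p. we also have $\max_i\omega_i\le\log N$ and $|\ell^N|+\Gamma\le\log N$ on $[0,t]$. On this event and that of (b), for large $N$, there are two kinds of agents.

- If $z_i\le D/2$, Lemma 4.3 gives $Z^i\le(z_i\vee\log N)+\omega_i<D$. So the agent never buys.
- If $z_i>D/2$, then $Z^i\ge(z_i\wedge D)-\omega_i>\log N$, because she buys only at levels of at least $D$. So she is never among the $j$ lowest, and never sells.

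Let $M^i$ be $M$ with $W^i$ in place of $B$. For all $i$ and $s\le t$, it follows that

$$K^i_s=\big(M^i_s(\ell^N)-z_i\big)^+.\tag{7.3}$$

This is Lemma 4.3 for the first kind of agent, and both sides vanish for the second.

*Step 4: tightness.* By (a) and (7.2), the event that $\ell^N+\Gamma\le L$ on $[0,t]$ has probability close to one for large $L$, uniformly in large $N$. On this event and that of Step 3, an agent who is ever among the $j$ lowest never buys, and so has $z_i\le L+\omega_i$. Since $\mathcal S$ is the minimum of the means over all sets of $j$ agents, for $|s-s'|\le\delta$ we get

$$|\mathcal S(Z_s)-\mathcal S(Z_{s'})|\le\frac{\delta}{\theta\varepsilon}+\frac1{\varepsilon n}\sum_i\omega_i(\delta)\,\mathbf 1_{\{z_i\le L+\omega_i\}}.$$

By Lemma 7.1, the last term converges to $2\varepsilon^{-1}\mathbb E[\omega_1(\delta)(L+\omega_1)]$, which tends to zero with $\delta$. By (7.1) and (7.2), $\ell^N$ is uniformly within $\varepsilon/\theta+o(1)$ of $\mathcal S(Z)$ on $[0,t]$, in probability. Since $\varepsilon$ is arbitrary and $\ell^N_0=0$, the sequence $\ell^N$ is tight.

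*Step 5: the limit.* For continuous $f$, Lemma 7.1 gives

$$F^N_t(f):=\frac1n\sum_i\big(M^i_t(f)-z_i\big)^+\to F_t(f):=\mathsf E\big[(M_t(f)^+)^2\big].$$

The functional $F^N_t$ is monotone in $f$, and $F_t$ is continuous in the uniform norm. A compact subset of $C[0,t]$ is covered by finitely many brackets $[f-\gamma,f+\gamma]$ for each $\gamma>0$. So the convergence is uniform on compact sets, in probability.

By (7.3), w.h.p. $F^N_t(\ell^N)=\int_0^t\alpha_s\,ds$. Tightness now gives $F_t(\ell^N)\to\int_0^t\alpha_s\,ds$ in probability. Every limit point thus satisfies (4.1) for rational $t$, and for all $t$ by continuity. This proves (c).

*Step 6: monotonicity.* Suppose that $\alpha\ge1$. The solution $\ell$ does not depend on $\beta$, so take $\beta=1$. We may then use the comparison of Step 1 with $1$ in place of $\theta$. If $\alpha=1$ on $[s,t]$, the inequality for $L^1$ in Theorem 7.2 gives

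$$\ell^N_t-\ell^N_s\le\bar x^1_t-\bar x^1_s.$$

The process $\bar x^1$ has the law of $\ell^N$ for $\alpha=\beta=1$. By (c) and Lemma 4.4, it tends to zero, while $\ell^N\to\ell$. Hence $\ell_t\le\ell_s$, which proves (d). ∎
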